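# Easy Expanders for Sherali–Adams Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct, for infinitely many $n$, bounded degree expanders on $n$ vertices whose expansion is certified by $O(\log\log n)$ rounds of Sherali–Adams. No bounded degree expander can be certified in $o(\log\log n)$ rounds. More generally, up to constant factors, the integrality gap for Sparsest Cut after $r\ge 3$ rounds is at most $(\log n)^{O(1/r)}$ on our graphs and at least $(\log n)^{\Omega(1/r)}$ on every bounded degree expander. By contrast, random bounded degree expanders need $n^{\Omega(1)}$ rounds.

The construction iterates the zig-zag product with base graphs made of matrices over finite fields. These base graphs contain large complete bipartite subgraphs, which allow $r$ rounds to certify their expansion with almost no loss.

The same graphs give a degree reduction that preserves the Sherali–Adams value of a constraint satisfaction problem up to an additive $\varepsilon$, simultaneously at all levels above $O(\log\log N)$. Here $N$ is the number of constraints, and the arity, the alphabet and $\varepsilon$ are fixed. Finally, among expanders of sufficiently large constant degree and girth at least $g$, where $g$ is at most a small multiple of $\log n$, the easiest ones need $\Theta(\log\log n)+2^{\Theta(g)}$ rounds to reach a sufficiently large constant gap.

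## 1 Introduction

The Sherali–Adams hierarchy [18] strengthens a linear program by requiring consistent distributions of integer solutions on all small sets of variables. For Sparsest Cut, the starting point is the relaxation of Leighton and Rao [11]. Its integrality gap is $\Theta(\log n)$ on *every* bounded degree expander, because most pairs of vertices are at distance $\Omega(\log n)$.

Charikar, Makarychev and Makarychev [4], extending work of de la Vega and Kenyon-Mathieu [5], showed that some expanders remain hard much higher in the hierarchy. Their graphs have gap $\Omega\big(\sqrt{\log n/(\log r+\log\log n)}\big)$ after $r$ rounds, so a constant gap requires $n^{\Omega(1)}$ rounds. The graphs are random regular graphs with a few edges deleted. The proof uses a strong sparsity property: every small 2-connected subgraph contains a long path of vertices of degree two.

In the other direction, O'Donnell and Schramm [15] proved that $n^{O(1/\log\Delta)}$ rounds certify that MAX CUT is close to $1/2$ on random $\Delta$-regular graphs. Hopkins, Schramm and Trevisan [9] extended this to an approximation algorithm for graphs of low threshold rank, and Kothari and Lin [10] extended it to semirandom constraint satisfaction problems. When the degree is bounded, these spectral methods need polynomially many rounds. We know of no family of bounded degree expanders for which $n^{o(1)}$ rounds were shown to give a constant gap.

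This raises a question. Is every bounded degree expander a gap instance for Sherali–Adams, as it is for the basic relaxation? If not, how easy can an expander be?

In this paper, we show that the easiest bounded degree expanders need exactly $\Theta(\log\log n)$ rounds. We give explicit expanders on which the gap after $r\ge3$ rounds is $O\big((\log n)^{O(1/r)}\big)$. With degree $\mathrm{poly}(1/\varepsilon)$, the gap drops to $1+\varepsilon$ after $O(\varepsilon^{-1}\log\log n)$ rounds. Conversely, every bounded degree expander has gap $\Omega\big((\log n)^{\Omega(1/r)}\big)$.

The converse is the easy half. Arora, Lovász, Newman, Rabani, Rabinovich and Vempala [2] proved a bound of this form for metrics that are locally $\ell_1$. We obtain it for Sherali–Adams by combining a theorem of Deza and Maehara [7] with the rounding method of [4]. Our main contribution is that this weak-looking bound is the truth for some expanders.

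We start from a dense graph and repeatedly take the zig-zag product of Reingold, Vadhan and Wigderson [17] with smaller and smaller base graphs. Each step replaces the degree by its square root, so $O(\log\log n)$ steps reach constant degree. Mendel and Naor [13] showed that Poincaré constants with respect to any kernel are submultiplicative under this product. Losing a fixed factor in each step would cost $\mathrm{polylog}\,n$, which is no better than the basic relaxation. We therefore need base graphs that lose only $1+O(1/r)$, apart from errors with a bounded sum. We find them among graphs on matrices. There, a random pair at distance $2R$ lies on one side of a complete bipartite configuration whose cross pairs are at distance $R$. The classical polygonal inequalities then show that doubling the distance hardly increases the average LP length (see Section 3).

We apply this to Sparsest Cut in Section 4. In Section 5, we show that on the same graphs $O(\log\log n)$ rounds approximate the minimum number of violated constraints of any unique game within a constant factor, whatever the alphabet. In Section 6, we obtain a degree reduction that preserves Sherali–Adams values from level $O(\log\log N)$ upwards. Random sparsification has no such property. It turns the complete graph, where a constant number of rounds nearly solves MAX CUT, into the hard instances of [4]. In Section 7, we show that girth $g$ alone forces $2^{\Omega(g)}$ rounds, without the sparsity property used in [4], and we give a matching construction.

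Our upper bounds concern specially constructed graphs and do not improve any worst-case approximation ratio. We have not optimized constants. In particular, the smallest degree in our construction is $2^{64}$, and the constants in the two exponents differ.

## 2 Preliminaries

In this section, we fix notation and list the known results that we use. Logarithms are to base 2 unless indicated otherwise.

A *level $k$ solution* on a set of variables $V$ with label set $\Sigma$ is a family of distributions $\mathcal D_T$ on $\Sigma^T$, for $|T|\le k$, such that $\mathcal D_Q$ is the marginal of $\mathcal D_T$ whenever $Q\subset T$. We write $\Lambda(u)$ for the random label of $u$. For a constraint satisfaction instance $I$, let $\mathrm{cost}_k(I)$ be the smallest expected fraction of violated constraints in a level $k$ solution. The true optimum is $\mathrm{cost}_\infty(I)$.

When $|\Sigma|=2$, we call $x(u,v)=\Pr(\Lambda(u)\ne\Lambda(v))$ a *level $k$ cut vector*. Levels and rounds are related as follows. Part I is Lemma 2.1 of [4], where it is attributed to [5]. Part II is standard, and we prove it in the appendix.

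**Lemma 2.1.** *I. Every level $2r+3$ cut vector survives $r$ rounds of Sherali–Adams applied to the metric polytope.*

*II. If $x$ survives $r$ rounds, then its restriction to any $r+1$ points is a convex combination of cuts.*

A graph is a symmetric multiset $E$ of ordered pairs of vertices. The degree of $u$ is the number of pairs that start at $u$. Loops and parallel edges are allowed, except when we speak of girth. Let $x(E)$ be the average of $x$ over the edges. For distributions $\alpha,\beta$, let $x(\alpha,\beta)=\mathbb E\,x(a,b)$, where $a\sim\alpha$ and $b\sim\beta$ are independent. A set stands for the uniform distribution on it. The level $k$ relaxation of Sparsest Cut has value

$$\phi_k(G)=\min\left\{\frac{x(E)}{x(V,V)}:\ x\ne0\text{ is a level $k$ cut vector}\right\}.$$

The true sparsity is $\phi(G)=\phi_\infty(G)$, and the integrality gap is $\phi(G)/\phi_k(G)$. Averaging over singleton cuts gives $\phi_k(G)\le\phi(G)\le n/(n-1)\le2$. A family of graphs is a family of *expanders* if $\phi$ is bounded away from zero.

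Our lower bounds on $\phi_k$ use only that $x$ is a convex combination of cuts on every $k$ points. By Lemma 2.1, all our results on Sparsest Cut therefore hold for $r$ rounds, with $k=\Theta(r)$.

**Theorem 2.2** (Theorem 3.1 from [4], restated). *Let $K$ be a symmetric matrix with unit diagonal whose principal submatrices of order at most $k$ are positive semidefinite. Then $x(u,v)=\frac1\pi\arccos K(u,v)$ is a level $k$ cut vector.*

Here $\mathcal D_T$ is the distribution of the signs of a centered Gaussian vector with covariance $K|_T$.

**Theorem 2.3** (Deza and Maehara [7]). *If $(X,d)$ is a metric space on $N$ points and $0<\theta\le0.72/N$, then $(X,d^\theta)$ embeds isometrically into $\ell_2$.*

For a regular graph $G=(V,E)$ and a symmetric kernel $x:X\times X\to[0,\infty)$, let $\gamma_+(G,x)$ be the least $\gamma$ such that all maps $f,g:V\to X$ satisfy

$$\mathbb E_{u,v\in V}\,x(f(u),g(v))\le\gamma\;\mathbb E_{(u,v)\in E}\,x(f(u),g(v)).$$

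Suppose that $G$ is $D$-regular and $H$ is a $d$-regular graph on $[D]$. Number the edges at each vertex of $G$. The *zig-zag product* $G\circ H$ is the following $d^2$-regular graph on $V\times[D]$. From $(u,a)$, move to an $H$-neighbor $i$ of $a$. Follow the $i$-th edge at $u$, which is the $j$-th edge at its other end $v$. Finally move to $(v,b)$, where $b$ is an $H$-neighbor of $j$.

**Theorem 2.4** (Theorem 1.3 from Mendel and Naor [13]). *For every symmetric nonnegative kernel $x$, we have $\gamma_+(G\circ H,x)\le\gamma_+(G,x)\,\gamma_+(H,x)^2$.*

**Theorem 2.5** (Lubotzky, Phillips and Sarnak [12]). *For every prime $p\equiv1\pmod 4$ there is a constant $C_p$ such that, for every $g\ge3$, there is an explicit $(p+1)$-regular graph of girth at least $g$ on at most $2^{C_pg}$ vertices. All its adjacency eigenvalues except the largest are at most $2\sqrt p$ in absolute value.*

## 3 Sherali–Adams Relaxations and Poincaré Inequalities

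We now construct bounded degree graphs whose Poincaré inequality follows from inequalities on few points. A semimetric $x$ is *$2m$-gonal* (see [6]) if all points $a_1,\dots,a_m,b_1,\dots,b_m$, not necessarily distinct, satisfy

$$\sum_{i<j}x(a_i,a_j)+\sum_{i<j}x(b_i,b_j)\le\sum_{i,j}x(a_i,b_j).$$

Consider a cut with $s$ of the points $a_i$ and $t$ of the points $b_j$ on one side. For this cut, the right side exceeds the left side by $(s-t)^2$. Hence a semimetric is $2m$-gonal whenever every $2m$ of its points embed isometrically into $L_1$. In particular, level $2m$ cut vectors are $2m$-gonal.

Draw the points $a_i$ from $\alpha$ and the points $b_j$ from $\beta$, all independently, and take expectations. We get

$$\left(1-\tfrac1m\right)\big(x(\alpha,\alpha)+x(\beta,\beta)\big)\le2\,x(\alpha,\beta).\tag{1}$$

Similar sampling arguments appear in [15] and [10]. It matters here that the error in (1) is multiplicative.

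**Definition 3.1.** *For $m\ge2$, let $\Gamma_m(G)$ be the supremum of $\gamma_+(G,x)$ over all $2m$-gonal semimetrics $x$.*

Let $q\ge4$ be a power of two. The vertices of our base graph $H_q$ are the $8\times8$ matrices over $\mathbb F_q$. For each pair of vectors $y,z\in\mathbb F_q^8$, we join $M$ to $M+yz^{T}$. Thus $H_q$ has $q^{64}$ vertices and degree $q^{16}$.

**Lemma 3.2.** *For every $m\ge2$, we have $\Gamma_m(H_q)\le\exp(12/m+12/q)$.*

*Proof.* Fix a $2m$-gonal semimetric $x$ and maps $f,g$. Let $P$ and $Q$ be the images of the uniform distribution under $f$ and $g$. Define

$$e_j(f,g)=\mathbb E\,x(f(M),g(M+Z)),$$

where $M$ is a uniform matrix and $Z$ is an independent uniform matrix of rank $j$. Put

$$e=e_1(f,g),\qquad w=\tfrac12\big(e_2(f,f)+e_2(g,g)\big),\qquad S=\tfrac12\big(x(P,P)+x(Q,Q)\big).$$

Let $\eta=1-\frac1{q-1}$ and $\lambda=(1-\frac1m)\eta$. Our goal is to bound $x(P,Q)$ in terms of $e$.

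Let $\Phi(N)=M+UNW$, where $M$ is uniform, $U$ and $W$ are uniform invertible matrices, and the three are independent. If $N-N'$ has rank $j$, then the pair $(\Phi(N),\Phi(N'))$ is distributed as $(M,M+Z)$ above.

*Doubling the rank.* Let $R\in\{1,2,4\}$. For $s,t\in\mathbb F_q^*$, consider the matrices

$$a(s)=\begin{pmatrix}s&0\\0&s^{-1}\end{pmatrix}\otimes I_R,\qquad b(t)=\begin{pmatrix}0&t\\t^{-1}&0\end{pmatrix}\otimes I_R,$$

padded with zeros to size $8\times8$. The $2\times2$ factor of $a(s)-b(t)$ is nonzero and has determinant $1-1=0$. So $a(s)-b(t)$ has rank $R$ for *all* $s$ and $t$. On the other hand, $a(s)-a(s')$ has rank $2R$ when $s\ne s'$, and so does $b(t)-b(t')$ when $t\neq t'$.

Given $\Phi$, let $\alpha$ be the distribution of $f(\Phi(a(s)))$ and $\beta$ the distribution of $g(\Phi(b(t)))$, for uniform $s$ and $t$. Averaging over $\Phi$, we have

$$\mathbb E\,x(\alpha,\beta)=e_R(f,g),\qquad\mathbb E\,x(\alpha,\alpha)=\eta\,e_{2R}(f,f),\qquad\mathbb E\,x(\beta,\beta)=\eta\,e_{2R}(g,g).$$

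By (1),

$$\lambda\cdot\tfrac12\big(e_{2R}(f,f)+e_{2R}(g,g)\big)\le e_R(f,g).\tag{2}$$

For $R=1$, this says that $\lambda w\le e$. Applying (2) to the pair $(f,f)$ with $R=2$ and $R=4$ gives $e_8(f,f)\le\lambda^{-2}e_2(f,f)$.

*Passing to all pairs.* Let $Z_j$ be the diagonal matrix with $j$ ones and $8-j$ zeros, and let $c\in\mathbb F_q\setminus\{0,1\}$. Both $cI$ and $cI-Z_j$ are invertible. The triangle inequality for the images of $\Phi(0),\Phi(cI),\Phi(Z_j)$ gives $e_j(f,f)\le2e_8(f,f)$ for every $j$. A uniform matrix is singular with probability at most $\sum_{i\ge1}q^{-i}=1/(q-1)$. Hence

$$x(P,P)\le\left(1+\tfrac1{q-1}\right)e_8(f,f)\le\lambda^{-3}e_2(f,f).$$

The same holds for $g$, so $S\le\lambda^{-3}w$.

*Comparing $f$ with $g$.* Take $R=1$, and let $(\alpha',\beta')$ be an independent copy of $(\alpha,\beta)$. Then

$$\mathbb E\,x(\alpha,\alpha')=x(P,P),\qquad\mathbb E\,x(\beta,\beta')=x(Q,Q),\qquad\mathbb E\,x(\alpha,\beta')=\mathbb E\,x(\alpha',\beta)=x(P,Q).$$

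Apply (1) to the mixtures $\frac12(\alpha+\beta')$ and $\frac12(\beta+\alpha')$. Expanding and taking expectations, we obtain

$$\left(1-\tfrac1m\right)\big(\eta w+x(P,Q)\big)\le e+S.$$

Therefore,

$$\lambda\,x(P,Q)\le e+S-\lambda w\le e+(\lambda^{-4}-1)\lambda w\le\lambda^{-4}e.$$

Finally, $y$ and $z$ are both nonzero with probability $(1-q^{-8})^2\ge\lambda$. Conditioned on this event, $yz^T$ is a uniform matrix of rank one. So the average of $x(f(u),g(v))$ over the edges of $H_q$ is at least $\lambda e$. We conclude that $\Gamma_m(H_q)\le\lambda^{-6}$. The lemma follows, since $(1-1/m)^{-1}\le \exp(2/m)$ and $\eta^{-1}\le \exp(2/q)$. $\square$

**Theorem 3.3.** *Let $q\ge4$ be a power of two, $\Delta=q^{32}$, $\ell\ge1$, and $1\le s\le\Delta^{2^{\ell-1}}$. There is a $\Delta$-regular graph $G$ on $s\,\Delta^{2^{\ell+1}-2}$ vertices, constructible in time polynomial in its size, such that for every $m\ge2$,*

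$$\Gamma_m(G)\le\exp\left(\frac{24\ell}m+\frac{50}q\right).$$

*Proof.* Let $\Delta_i=\Delta^{2^i}$ for $i\ge0$, and let $q_i=q^{2^{i-1}}$ for $i\ge1$. The graph $H_{q_i}$ has $\Delta_i$ vertices, and the square of its degree is $\Delta_{i-1}$.

Let $G_\ell$ be the graph on $s$ vertices that contains $\lfloor\Delta_\ell/s\rfloor$ copies of each ordered pair, with additional loops to make it $\Delta_\ell$-regular. Since $s\le\sqrt{\Delta_\ell}$, we have

$$\Gamma_m(G_\ell)\le(1-s/\Delta_\ell)^{-1}\le\exp(2/q).$$

For $i=\ell,\dots,1$, let $G_{i-1}=G_i\circ H_{q_i}$. This graph is $\Delta_{i-1}$-regular, so the next product is defined. The last graph $G=G_0$ has $s\Delta_1\cdots\Delta_\ell=s\Delta^{2^{\ell+1}-2}$ vertices. By Theorem 2.4 and Lemma 3.2,

$$\ln\Gamma_m(G)\le\frac2q+\sum_{i=1}^\ell\left(\frac{24}m+\frac{24}{q_i}\right)\le\frac{24\ell}m+\frac{50}q.\qquad\square$$

## 4 Relaxations for Sparsest Cut

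In this section, we determine the smallest integrality gap that a bounded degree expander can have at level $k$, up to the constant in the exponent.

**Theorem 4.1.** *I. Let $G$ be a graph on $n\ge2$ vertices with at least one edge and maximum degree at most $\Delta$, where $\Delta\ge2$. For every $k\ge2$,*

$$\phi_k(G)\le4\,(\log_\Delta n)^{-0.72/(k+1)}.$$

*II. Let $q\ge4$ be a power of two, $\Delta=q^{32}$, and $n=\Delta^{2^{\ell+1}-2}$ for some $\ell\ge1$. There is an explicit $\Delta$-regular graph $G$ on $n$ vertices such that for every $k\ge4$,*

$$\phi_k(G)\ge e^{-50/q}\,(\log_\Delta n)^{-105/k}.$$

*In particular, $\phi(G)\ge e^{-50/q}$.*

*Proof.* I. Let $\theta=0.72/(k+1)$. If $\log_\Delta n\le4$, the bound follows from $\phi_k\le2$. Otherwise let $L=\lfloor\log_\Delta(n/2)\rfloor\ge\frac12\log_\Delta n$, and let $d$ be the shortest path distance. Define

$$\rho(u,v)=\big(\min(d(u,v),L)/L\big)^\theta.$$

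Add a point $O$ with $\rho(O,u)=1$ for all $u$. Then $\rho^{1/\theta}$ is a metric. By Theorem 2.3, every $k$ vertices together with $O$ embed isometrically into $\ell_2$ with respect to $\rho$. Placing $O$ at the origin, we see that $K=1-\rho^2/2$ satisfies the hypothesis of Theorem 2.2. So $x=\frac2\pi\arcsin(\rho/2)$ is a level $k$ cut vector.

By convexity, $x\le\rho/3$, and hence $x(E)\le L^{-\theta}/3$. At most $\Delta^L\le n/2$ vertices are at distance less than $L$ from a given vertex. Thus $x=1/3$ for at least half of all pairs. We get

$$\phi_k(G)\le2L^{-\theta}\le4(\log_\Delta n)^{-\theta}.$$

II. Take the graph from Theorem 3.3 with $s=1$, and let $m=\lfloor k/2\rfloor\ge k/3$. Since $2^\ell\le\log_\Delta n$,

$$\Gamma_m(G)\le e^{50/q}(\log_\Delta n)^{35/m}\le e^{50/q}(\log_\Delta n)^{105/k}.\tag{3}$$

A level $k$ cut vector $x$ is $2m$-gonal. Taking $f$ and $g$ to be the identity, we obtain $x(V,V)\le\Gamma_m(G)\,x(E)$. The last statement follows by letting $k\to\infty$. $\square$

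**Corollary 4.2.** *Every family of bounded degree expanders needs $\Omega(\log\log n)$ rounds to reach a constant integrality gap. For every $\varepsilon\in(0,1)$, there is a family of expanders of degree $(2/\varepsilon)^{O(1)}$ whose gap is at most $1+\varepsilon$ after $O(\varepsilon^{-1}\log\log n)$ rounds.*

*Proof.* The first claim follows from part I. For the second, use part II with $q=\Theta(1/\varepsilon)$, and recall that $\phi(G)\le n/(n-1)$. $\square$

For fixed $\Delta$, the Leighton–Rao relaxation has value $O(1/\log n)$ on these graphs. So level $k$ improves on it by a factor of $\Omega\big((\log n)^{1-105/k}\big)$, which approaches the largest possible improvement as $k$ grows.

## 5 Relaxations for Unique Games

We now show that the Poincaré inequality controls every unique game on the graph. A unique game on $G$ has a constraint $\pi_e(\Lambda(u))=\Lambda(v)$ for each edge $e=(u,v)$, where $\pi_e$ is a permutation of $\Sigma$. We put the identity on loops, which only rescales the cost. Rounding from a random root goes back to Arora et al. [1]. Comparing two independent samples is an idea used by Bafna et al. [3]. Both papers work with semidefinite programs.

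**Theorem 5.1.** *Let $G$ be a regular graph, $k\ge4$ and $m=\lfloor k/2\rfloor$. Every unique game $I$ on $G$, over any finite label set, satisfies*

$$\mathrm{cost}_\infty(I)\le\big(1+6\Gamma_m(G)\big)\,\mathrm{cost}_k(I).$$

*In particular, on the graphs of Theorem 4.1, level $O(\log\log n)$ gives a constant factor approximation.*

*Proof.* Fix an optimal level $k$ solution, with marginals $p_u$ and $p_{uv}$. Let $\varepsilon_e$ be the probability that it violates $e$, and let $\varepsilon=\mathbb E_e\,\varepsilon_e$. On each set of at most $k$ vertices, draw two independent labelings $\Lambda$ and $\Lambda'$. Define

$$F_u=\frac{\mathbf 1[\Lambda(u)=\Lambda'(u)]}{p_u(\Lambda(u))},\qquad x(u,v)=\mathbb E\,|F_u-F_v|.$$

By consistency, $x$ is well defined. It is an $L_1$ distance on every $k$ points, so it is a $2m$-gonal semimetric. Since $\mathbb EF_u=1$,

$$1-\frac{x(u,v)}2=\mathbb E\min(F_u,F_v)=\sum_{a,b}\frac{p_{uv}(a,b)^2}{\max(p_u(a),p_v(b))},\tag{4}$$

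where terms with $p_{uv}(a,b)=0$ are omitted.

Let $e=(u,v)$ be an edge. Put $y_a=p_{uv}(a,\pi_e(a))$ and $z_a=\max(p_u(a),p_v(\pi_e(a)))$. Then $\sum_ay_a=1-\varepsilon_e$. Also $z_a\le p_u(a)+p_v(\pi_e(a))-y_a$, so $\sum_az_a\le1+\varepsilon_e$. Using $y^2/z\ge2y-z$, we see that (4) is at least $1-3\varepsilon_e$. Hence $x(E)\le6\varepsilon$, and $x(V,V)\le6\Gamma_m(G)\varepsilon$.

Now choose a uniform root $w$ and a label $a\sim p_w$. Give each vertex $v$ a label $b$ that maximizes $p_{wv}(a,b)$. In the distribution on $\{w,v\}$, the label $\Lambda(v)$ agrees with the label prescribed by $a=\Lambda(w)$ with probability

$$\sum_a\max_bp_{wv}(a,b)\ge\sum_{a,b}\frac{p_{wv}(a,b)^2}{p_w(a)}\ge1-\frac{x(w,v)}2.$$

Apply the union bound in the distribution on $\{w,u,v\}$. Given $w$, our labeling violates $e=(u,v)$ with probability at most $\varepsilon_e+\frac12x(w,u)+\frac12x(w,v)$. Since $G$ is regular, its expected cost is at most $\varepsilon+x(V,V)$. The last statement of the theorem follows from (3). $\square$

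## 6 Degree Reduction for MAX CUT and Other Constraint Satisfaction Problems

In this section, we replace an arbitrary instance by a bounded degree instance with almost the same value at all sufficiently high levels. The reduction replaces each variable by an expander, as in the work of Papadimitriou and Yannakakis [16] and, in a form closer to ours, Moshkovitz and Raz [14]. With the expanders of Section 3, its soundness proof can be carried out within the hierarchy. Note that MAX CUT is a unique game with two labels, whose cost is the fraction of uncut edges.

**Theorem 6.1.** *Let $I$ be an instance with label set $\Sigma$ and $N\ge4$ unweighted constraints, each on $t$ distinct variables. Let $\varepsilon\in(0,1)$. Below, $C$ is an absolute constant, and $I'$ is an instance with the same predicates that is computable in polynomial time for fixed $t$, $\Sigma$ and $\varepsilon$.*

*I. There is an instance $I'$ in which each variable occurs $(2t|\Sigma|/\varepsilon)^{O(t)}$ times, such that for all $k\ge Ct^2|\Sigma|\,\varepsilon^{-1}\log\log N$, including $k=\infty$,*

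$$\mathrm{cost}_k(I')\le\mathrm{cost}_k(I)\le\mathrm{cost}_k(I')+\varepsilon.$$

*II. If $I$ is a unique game, there is an instance $I'$ of degree $(2/\varepsilon)^{O(1)}$ such that for all $k\ge C\varepsilon^{-1}\log\log N$, including $k=\infty$,*

$$\mathrm{cost}_k(I')\le\mathrm{cost}_k(I)\le(1+\varepsilon)\,\mathrm{cost}_k(I').$$

*Proof.* Let $\delta=\varepsilon/(t|\Sigma|)$ in part I, and $\delta=\varepsilon/3$ in part II. Let $q$ be the least power of two that is at least $200/\delta$, and let $\Delta=q^{32}$. Let $\ell\ge1$ be minimal with $\Delta^{2^{\ell-1}}\ge N$. Then $\ell\le\log\log N$, and

$$M=\Delta^{2^{\ell+1}-2}\le\max(\Delta^2,N^8).$$

Put $m=\lceil96\ell/\delta\rceil$. For large $C$, the assumption on $k$ gives $k\ge2mt$.

Discard unused variables and repeat every constraint $M$ times. Let $C_v$ be the set of occurrences of the variable $v$. Its size is $s_vM$ for some $s_v\le N$. Theorem 3.3 gives a $\Delta$-regular graph $G_v$ on $C_v$ with $\Gamma_m(G_v)\le e^{\delta/2}\le1+\delta$.

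The variables of $I'$ are all the occurrences. Consider a constraint with occurrences $i_1,\dots,i_t$. For each of the $\Delta^t$ ways to choose a neighbor $a_j$ of every $i_j$ in its graph, put the same predicate on $(a_1,\dots,a_t)$. Each new variable occurs in $\Delta^t$ constraints. Giving each occurrence the label of its variable shows that $\mathrm{cost}_k(I')\le\mathrm{cost}_k(I)$.

Conversely, fix an optimal level $k$ solution of $I'$. Consider the following experiment. Pick a random constraint of the repeated instance and a random set of $j$ of its occurrences. Replace each of these by a random neighbor. Replace each of the other occurrences by a uniform element of its set $C_v$. Let $c_j$ be the probability that the solution violates the resulting constraint.

Clearly $c_t=\mathrm{cost}_k(I')$. Also $c_0\ge\mathrm{cost}_k(I)$, because giving each $v$ the label of an independent uniform element of $C_v$ defines a level $k$ solution of $I$ with cost $c_0$.

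We compare $c_j$ and $c_{j+1}$. Pick $v$ with probability proportional to $|C_v|$, and pick a uniform $i\in C_v$. Among the other $t-1$ occurrences in the constraint of $i$, replace a random set of $j$ by neighbors and the rest by uniform elements. Call the resulting variables $\omega_i$. It remains to replace $i$ by some $a\in C_v$. A uniform $a$ gives $c_j$, and a random neighbor of $i$ gives $c_{j+1}$.

Fix $v$, and draw and fix $\omega_i$ for all $i\in C_v$. We must then compare a uniform pair $(a,i)$ with a uniform edge of $G_v$.

For part II, let $X$ be the set of $\Sigma$-valued functions of the label of one variable. Let $x$ be the probability that two such functions differ. Any $2m$ of them have a joint distribution, so on these points $x$ is an average of partition metrics. A partition metric is half the sum of the cuts given by its parts. Hence $x$ is $2m$-gonal.

Let $f(a)=\Lambda(a)$, and let $g(i)$ be the label that the constraint of $i$ requires, given the label of $\omega_i$. The probability of violation is $x(f(a),g(i))$. The bound on $\Gamma_m(G_v)$, averaged over our choices, gives $c_j\le(1+\delta)c_{j+1}$. Therefore $c_0\le(1+\delta)^2c_2\le(1+\varepsilon)c_2$.

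For part I, let $X$ be the set of $\{0,1\}$-valued functions of the labels of at most $t$ variables, with $x$ defined as before. It is $2m$-gonal because $k\ge2mt$. For $\sigma\in\Sigma$, let $f_\sigma(a)$ indicate that $\Lambda(a)=\sigma$. Let $g_\sigma(i)$ indicate that $\sigma$ and the labels of $\omega_i$ satisfy the constraint of $i$. The probability of satisfying the constraint is

$$\sum_\sigma\mathbb E\,f_\sigma(a)g_\sigma(i)=\frac12\sum_\sigma\Big(\mathbb Ef_\sigma(a)+\mathbb Eg_\sigma(i)-x\big(f_\sigma(a),g_\sigma(i)\big)\Big).$$

The first two terms have the same average over pairs as over edges, since $G_v$ is regular. The average of $x$ over pairs exceeds its average over edges by at most $\delta$, since $x\le1$. Thus $c_j\le c_{j+1}+|\Sigma|\delta/2$. Summing over $j$ gives $c_0\le c_t+\varepsilon$. $\square$

## 7 Integrality Gaps for Graphs of Large Girth

The graphs of Section 3 have many short cycles, while those of [4] have none. In this section, we show that girth determines how easy an expander can be.

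**Theorem 7.1.** *I. Let $G$ have girth at least $g\ge3$, let $k\ge2$, and put $\beta=4\sqrt{\ln(kg)/g}$. Some level $k$ solution cuts every edge with probability at least $1-\beta$. If, in addition, $G$ has $n$ vertices, maximum degree $\Delta\ge2$, and $g\le\log_\Delta n$, then $\phi_k(G)\le4\beta$.*

*II. There are absolute constants $c,C>0$ with the following property. For all $g\ge3$ and $N\ge2^g$, there is a graph $G^*$ on $n\in[N,N^C]$ vertices, with maximum degree at most $C$ and girth at least $g$, such that $\phi_k(G^*)\ge c$ for all $k\ge\log\log n+2^{Cg}$.*

The proof of part I follows the Gaussian method of [4]. In place of path decompositions, we use the generating function of non-backtracking walks, as Fan and Montanari [8] do in their analysis of semidefinite programs on random graphs.

*Proof.* I. We may assume that $\beta<1$. Let $L=\lfloor(g-1)/2\rfloor\ge g/4$, and let $\mu=4\ln(2kL)/L\le\beta^2$. Put $\rho=1-\mu$, so that $\rho^L\le(2kL)^{-4}$. For $z=\pm\rho$, define $K_z(u,v)=z^{d(u,v)}$ if $d(u,v)\le L$, and $K_z(u,v)=0$ otherwise. We claim that $K_z+\mu I$ is positive semidefinite on every set $T$ of at most $k$ vertices.

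Let $H$ be the subgraph that consists of $T$ and all shortest paths of length at most $L$ between its points. It has $R\le k^2L$ vertices. Let $A$ and $D$ be its adjacency and degree matrices, and let $A_j$ count its non-backtracking walks of length $j$.

By the girth assumption, two vertices are joined by at most one non-backtracking walk of length at most $L$. A longer walk is therefore determined by its endpoints and its positions at times $L,2L,\dots$. So the entries of $A_j$ are at most $R^i$ when $iL<j\le(i+1)L$. Since $R\rho^L\le1/2$, the series $F(z)=\sum_{j\ge0}z^jA_j$ converges uniformly for $|z|\le\rho$.

We have $A_2=A^2-D$, and $A_{j+1}=A_jA-A_{j-1}(D-I)$ for $j\ge2$. These recurrences give

$$F(z)\big(I-zA+z^2(D-I)\big)=(1-z^2)I.$$

Thus $F(z)$ is symmetric, invertible and continuous on $[-\rho,\rho]$. Since $F(0)=I$, it is positive definite on the whole interval.

On $T\times T$, the terms with $j\le L$ sum to $K_z$. The remaining terms contribute at most $\sum_{i\ge1}L(R\rho^L)^i\le2LR\rho^L$ to each entry in absolute value. Their operator norm is at most $2k^3L^2\rho^L\le1/L\le\mu$. This proves the claim.

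Apply Theorem 2.2 to $(K_z+\mu I)/(1+\mu)$, and note that

$$\frac1\pi\arccos\frac{1-\mu}{1+\mu}=\frac2\pi\arctan\sqrt\mu\le\beta.$$

For $z=-\rho$, each edge is cut with probability at least $1-\beta$. For $z=\rho$, each edge is cut with probability at most $\beta$, and pairs at distance more than $L$ are separated with probability $1/2$. If $g\le\log_\Delta n$, a ball of radius $L$ has at most $\Delta^{L+1}\le n/2$ vertices. Then $x(V,V)\ge1/4$, and $\phi_k(G)\le4\beta$.

II. Let $G=(V,E)$ be the graph from Theorem 4.1 with $q=4$ and $\Delta=2^{64}$. Choose $\ell$ so that $N\le|V|\le N^{O(1)}$. Delete loops and merge parallel edges to get a simple graph $\bar G$. Orient its edges arbitrarily, and color them properly with $2\Delta$ colors.

Fix a prime $p\equiv1\pmod4$ with $p\ge100\Delta$. Let $F$ be the graph from Theorem 2.5, with vertex set $Y$ of size $2^{O(g)}$. By Petersen's theorem, $F$ decomposes into 2-factors. Take $2\Delta$ of them and orient their cycles, obtaining permutations $\sigma_1,\dots,\sigma_{2\Delta}$ of $Y$. The remaining graph $F_0$ is $(p+1-4\Delta)$-regular. Its second eigenvalue is at most $2\sqrt p+4\Delta$, which is less than half its degree. Hence $\phi(F_0)\ge1/2$.

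The graph $G^*=(V^*,E^*)$ has vertex set $V\times Y$. Put a copy of $F_0$ on each fiber $Y_u=\{u\}\times Y$. For each oriented edge $(u,v)$ of $\bar G$ with color $i$, add the matching that joins $(u,y)$ to $(v,\sigma_i(y))$ for all $y$. The projection to $F$ maps the edges at each vertex injectively to edges. So it preserves non-backtracking walks, and $G^*$ has degree at most $p+1$ and girth at least $g$.

Let $x$ be a level $k$ cut vector on $G^*$. For large $C$ we have $k\ge|Y|$, so $x$ is a convex combination of cuts on every fiber. Thus $x(Y_v,Y_v)$ is at most twice the average length of the edges inside $Y_v$. At least half of all edges lie inside fibers, so

$$\mathbb E_v\,x(Y_v,Y_v)\le4\,x(E^*).$$

For $(u,v)\in E$, let $m_{uv}$ be the average length of the matching between $Y_u$ and $Y_v$, with $m_{uu}=0$. By the triangle inequality, $x(Y_u,Y_v)\le m_{uv}+x(Y_v,Y_v)$. Each ordered pair occurs at most $\Delta$ times in $E$, and $G^*$ has degree at most $p+1$. Hence

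$$\mathbb E_{(u,v)\in E}\,m_{uv}\le(p+1)\,x(E^*).$$

Apply the Poincaré inequality of $G$ to the maps $u\mapsto(u,y)$ and $v\mapsto(v,y')$, and average over independent $y,y'\in Y$. With $m=\lfloor k/2\rfloor$, we get

$$x(V^*,V^*)\le\Gamma_m(G)\;\mathbb E_{(u,v)\in E}\,x(Y_u,Y_v)\le(p+5)\,\Gamma_m(G)\,x(E^*).$$

By (3), $\Gamma_m(G)=O(1)$ when $k\ge\log\log n$. $\square$

Theorems 4.1 and 7.1 together show that a bounded degree expander of girth at least $g$, with $g\le\log_\Delta n$, needs $\Omega(\log\log n)+2^{\Omega(g)}$ rounds to reach a constant gap. Part II attains this bound up to the constants.

Part I also makes the MAX CUT gap of [4] explicit. The graphs of Theorem 2.5 have maximum cut at most $\frac12+\frac{\sqrt p}{p+1}$ and girth $\Omega(\log n)$. So for every $\varepsilon>0$ there are $p$ and $\gamma>0$ such that, for large $n$, their integrality gap after $n^\gamma$ rounds is at least $2-\varepsilon$.

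## A Proof of Lemma 2.1, Part II

The metric polytope is defined by symmetry, the bounds $0\le x_{uv}\le1$, the triangle inequalities, and the perimeter inequalities $x_{uv}+x_{vw}+x_{uw}\le2$. To apply $r$ rounds, we multiply each constraint by $\prod_{e\in I}x_e\prod_{e\in J}(1-x_e)$, for $|I\cup J|\le r$. We then linearize, using $x_e^2=x_e$.

Let $T=\{t_0,\dots,t_r\}$. For each partition $(I,J)$ of the $r$ pairs $(t_0,t_i)$, let $w_{I,J}$ be the linearization of the product above. Let $z_{I,J}(u,v)$ be the linearization of the same product multiplied by $x_{uv}$. Summing over all partitions gives $\sum w_{I,J}=1$ and $\sum z_{I,J}=x$.

The lifted constraints say that $z_{I,J}$ lies in the metric polytope scaled by $w_{I,J}\ge0$. If $w_{I,J}=0$, then $z_{I,J}=0$. Otherwise, $\tilde x=z_{I,J}/w_{I,J}$ lies in the metric polytope, equals $1$ on $I$, and equals $0$ on $J$. The triangle and perimeter inequalities through $t_0$ then force

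$$\tilde x(t_i,t_j)=|\tilde x(t_0,t_i)-\tilde x(t_0,t_j)|.$$

So $\tilde x$ is a cut on $T$, and the restriction of $x$ to $T$ is a convex combination of cuts. $\square$
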